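# Greedy Partition Trees Learn Hidden Blocks from Nearly Linear Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the purely greedy Partition Tree of Angelim and Leite can learn a conditional density at nearly the optimal sample size, even when every initial split has zero population gain. We consider a categorical covariate with $K$ levels and a categorical outcome with $M$ levels, linked by an arbitrary fixed block pattern with hidden labels. If $K=M^{1+\gamma+o(1)}$, where $\gamma>0$ and $1/\gamma$ is not an integer, slightly more than $K\log K$ observations give $L^1$-consistency. The table has $KM$ entries, and no estimator is consistent with $O(K)$ observations. The tree uses no exploration, lookahead or sample splitting. It succeeds because alternating covariate and outcome splits, each driven by noise, carry out a power iteration. We also prove a lower bound on the number of alternations, which is exact for two outcome classes. Appending a random digit to the covariate extends consistency to all polynomially related alphabet sizes, with $\max(K,M)^{1+\epsilon}$ observations.

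## 1 Introduction

Decision trees choose each split by its immediate effect on the training loss [2]. For a categorical variable this is cheap, because sorting the levels reduces the search over subsets to a search over thresholds [3]. Hartigan [4] used the same device on the rows and columns of a data matrix. The theory of greedy trees largely presupposes that a good single split exists. Consistency is known for additive models [5] and under impurity decrease conditions [6–8]. Pure interactions among many binary features require exponentially many samples [9], unless the distribution is perturbed enough to make a single split detectable [10].

The Partition Tree of Angelim and Leite [1] estimates a conditional density by splitting covariates and outcomes in any order. Its consistency was proved for fixed alphabets, either with forced exploration splits or under a gain-margin assumption. The convergence guarantee for its boosted version likewise assumes weak learning [11]. This leaves two questions. Can the greedy rule learn without a margin? Does interleaving the two kinds of split achieve anything? The first question is acute for this method. At the root every covariate split has gain zero, and every outcome split has zero population gain if the outcome is marginally uniform.

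In this paper, we answer both questions for large categorical alphabets. The greedy tree learns every fixed positive block pattern at a sample size within an essentially logarithmic factor of the information-theoretic limit (Theorem 3.1). Interleaving is necessary for this: when the outcome marginal is uniform, trees that alternate too few times and have no tiny leaves do no better than the root (Theorem 4.1).

Our model is a contingency-table form of the latent block model [12]. Purpose-built spectral methods already learn related models from linear or nearly linear samples [13, 14], whereas the degree-based method of [15] needs distinct marginals. What is new here is that an existing greedy tree, which sees only marginal counts, needs no such condition. The closest proof technique comes from majority dynamics on random graphs. Benjamini et al. [16] predicted amplification by the square root of the degree in each round. Sah and Sawhney [17] analysed iterated degree revelation, and Goel and Sah [18] proved the prediction for polynomial degrees by comparison with an independent model. Our Lemma B.1 is a comparison of that kind, proved directly. Our use of a random perturbation to break ties is in the spirit of [10], but here the tree must first amplify the perturbation.

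## 2 Methodology

### 2.1 Setting

Let $\mathcal X=[K]$ and $\mathcal Y=[M]$. Fix probability vectors $\alpha\in\mathbb R^k$ and $\beta\in\mathbb R^\ell$ and a $k\times\ell$ matrix $F$, all with positive entries. Hidden labels $\sigma:\mathcal X\to[k]$ and $\tau:\mathcal Y\to[\ell]$ have empirical frequencies $\hat\alpha$ and $\hat\beta$. Given the labels, we observe $N$ i.i.d. pairs with $X$ uniform and
$$
f(y\mid x)=\frac{F_{\sigma(x)\tau(y)}}{M\,w_{\sigma(x)}},\qquad w_i=\sum_j\hat\beta_jF_{ij}.
$$
Rescaling a row of $F$ does not change $f$, so we take $\sum_j\beta_jF_{ij}=1$. We impose no rank, separation or genericity condition on $F$. Errors are measured in $L^1(\nu)$, where $\nu$ is the product of $\mathbb P_X$ and counting measure.

The model is *centred* if also $\sum_i\alpha_iF_{ij}=1$ for all $j$. The basic example is the checkerboard, with two equally likely classes on each side and $F_{ij}=1+\tfrac12(-1)^{i+j}$.

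**Assumption 2.1 (Labels).** One of the following holds.

- **(R) Random labels.** The labels $\tau(y)$ are i.i.d. with law $\beta$. Independently, $\mathcal X$ consists of $K_0$ groups of equal size, each with an independent label of law $\alpha$. Put $h=\min(K_0,M)^{-1/2}$.
- **(E) Exact balance.** The model is centred, and the labels are deterministic with $\hat\alpha=\alpha$ and $\hat\beta=\beta$. Put $h=K^{-1/2}$.

The usual latent block model is (R) with $K_0=K$; we need $K_0<K$ only for Corollary 3.3. Under (E), every root split has population gain exactly zero, so the margin condition of [1, App. C.4] fails at the first step.

**Assumption 2.2 (Sizes).** As $M\to\infty$,
$$
R:=K/M=M^{\gamma+o(1)},\qquad h=M^{-\eta/2+o(1)},
$$
for constants $\gamma,\eta>0$ with $\eta/\gamma\notin\mathbb N$. The ratio $c:=N/K$ satisfies $c/\log K\to\infty$ and $c=M^{o(1)}$.

Write $L=\lfloor\eta/\gamma\rfloor$. The usual latent block model has $\eta=1$, and (E) has $\eta=1+\gamma$. In both cases the condition on the exponents reads $1/\gamma\notin\mathbb N$.

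### 2.2 Tree construction

Let $n(A)$ count the observations in $A$, and let $n(x)=n(\{x\}\times\mathcal Y)$. On a leaf $S\times T$, the estimator of [1] is
$$
\hat f=\frac{n(S\times T)}{n(S\times\mathcal Y)\,|T|}.
$$
Its normalization in $y$ is denoted $\bar f$, taken to be uniform where the normalizer vanishes.

Inside a cell $S\times T$, a covariate level $x$ has *weight* $n(x)$ and *score* $n(\{x\}\times T)/n(x)$. An outcome level $y$ has weight $1$ and score $n(S\times\{y\})$. Suppose that one side, with weighted mean score $r$, is split into parts with weights $W_1,W_2$ and mean scores $r_1,r_2$. Then $N$ times the empirical log-loss gain of [1] equals
$$
W_1D(r_1,r)+W_2D(r_2,r),\qquad D(r,u)=r\log(r/u)-r+u. \tag{1}
$$
We call (1) the *gain*. The best subset split is a threshold split on the scores (Lemma A.1). Ties are broken by side and then by the lower threshold.

The *greedy tree* repeatedly makes the split of largest gain, and stops when this gain falls below $\kappa M$. This is the best-first algorithm of [1] with a minimum split gain. Every split uses the same data.

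## 3 Consistency

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, fix $0<\kappa\le 2^{-L-1}\min_j\beta_j$. The greedy tree satisfies*
$$
\|\hat f-f\|_{L^1(\nu)}\to0\qquad\text{and}\qquad\|\bar f-f\|_{L^1(\nu)}\to0
$$
*in probability. Moreover, with probability tending to one, the path of a uniformly drawn point reaches a cell on which $F_{\sigma(x)\tau(y)}$ is constant after at most $L+\ell-1$ outcome splits.*

*Proof.* See Appendix C. ∎

The mechanism is as follows. In a cell with no marginal signal, noise offers a gain of roughly $K$ on the covariate and $M$ on the outcome. The tree therefore splits the covariate until nearly all remaining levels share one score. This transfers any class imbalance in $T$ to $S$. Each outcome level still has roughly $R$ observations, so an imbalance $b$ shifts its count by about $b\sqrt R$ standard deviations. The next outcome split falls at the median and turns that shift into a new imbalance.

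Each alternation thus applies the centred block matrix and its adjoint, and multiplies the imbalance by about $\sqrt R$. After $L$ alternations the shift exceeds the noise, and whole classes separate.

The tuning constant need not be known. The best-first sequence contains at most $KM$ trees. Using $K$ further observations, the minimum distance estimate [19, Ch. 6] selects one whose error is at most three times the smallest error plus $O_P(\sqrt{\log K/K})$.

The sample size is nearly optimal.

**Proposition 3.2.** *Assume (R) with $K_0=K$, and suppose that $F$ has two distinct rows. If $N=O(K)$, every estimator has expected $L^1(\nu)$ error bounded away from zero.*

*Proof.* A given level $x$ is unobserved with probability $(1-1/K)^N$, which is bounded below. Its label is then independent of the data and of $\tau$. With probability tending to one, two distinct rows of $F$ give conditional laws at $L^1$ distance bounded below. ∎

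The restrictions on the exponents disappear if we give the tree an irrelevant random digit.

**Corollary 3.3.** *Consider the usual latent block model with $K_0=M^{a+o(1)}$ covariate levels, for any $a>0$. Fix $\epsilon>0$. For suitable $u$ and $\kappa$, replace the covariate by the single categorical variable $(X,U)$, where $U$ is independent and uniform on $[u]$. Then the greedy tree, with its prediction averaged over $U$, is consistent with at most $\max(K_0,M)^{1+\epsilon}$ observations.*

*Proof.* Choose $\gamma$ with $\max(a,1)<1+\gamma<(1+\epsilon)\max(a,1)$ and $\min(a,1)/\gamma\notin\mathbb N$. Apply Theorem 3.1 with $u=\lceil M^{1+\gamma}/K_0\rceil$, $K=uK_0$ and $N=\lceil K\log^2K\rceil$. Averaging does not increase the error. ∎

## 4 The Need for Interleaving

A *threshold tree* is any tree whose splits are thresholds on the scores of Section 2.2. Its sides and thresholds may be chosen by any rule, even one that knows the labels. A *run* is a maximal sequence of consecutive splits on one side.

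**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, suppose that the model is centred. There is $\epsilon>0$ such that, with probability tending to one, every threshold tree with at most $L$ outcome runs on each path satisfies*
$$
\|\hat f-f\|_{L^1(\nu)}\ \ge\ \sum_{i,j}\alpha_i\beta_j|F_{ij}-1|-2\varphi-o(1).
$$
*Here $\varphi$ is the fraction of observations lying in leaves with fewer than $NM^{-\epsilon}$ observations.*

*Proof.* See Appendix D. ∎

The sum is the limiting error of the unsplit root, and $\varphi\to0$ for all trees with at most $M^{\epsilon/2}$ leaves. For two outcome classes, Theorem 3.1 isolates the blocks with $L+1$ outcome splits. The greedy rule therefore attains the lower bound exactly. For the checkerboard with random labels, this number is $\lfloor1/\gamma\rfloor+1$, which is unbounded as $\gamma\downarrow0$.

## 5 Conclusion

On large alphabets, a gain margin is not needed for the greedy Partition Tree to learn hidden blocks at nearly optimal sample size. Splits that appear to fit only noise accumulate the information that later splits use. This requires repeated alternation between covariate and outcome, which is the distinctive feature of partitioning the joint space.

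### Limitations and further work

The results are asymptotic. They assume a uniform covariate and a fixed number of classes. Without the random digit, we do not cover $K\le M^{1+o(1)}$ or integer values of $1/\gamma$. We also do not know whether the logarithmic factor in the sample size is necessary.

# Appendix

We call covariate levels *rows* and outcome levels *columns*. We use the following notation.

- $\tilde O(b)$ has absolute value at most $M^{o(1)}b$.
- $\tilde\Theta(b)$ has absolute value $M^{o(1)}b$. Fixed powers of $c$ and $\log N$ are $\tilde\Theta(1)$.
- $\tilde o(b)$ has absolute value at most $M^{-\epsilon}b$, for some fixed $\epsilon>0$.
- A quantity is *negligible* if it is smaller than every fixed power of $1/M$.

Put $h_m=hR^{m/2}$. Since $\eta/\gamma\notin\mathbb N$,
$$
h_L=\tilde o(1),\qquad 1/h_{L+1}=\tilde o(1). \tag{2}
$$

## A Splits and Poisson Counts

**Lemma A.1.** *Consider the splits of one side of a cell, with total weight $W$.*

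*(a) Every split of maximal positive gain is a threshold split.*

*(b) Suppose that the scores lie in $[\rho/C,C\rho]$ and have range $\Delta$. Then every gain is $O(W\Delta^2/\rho)$.*

*(c) Suppose also that $\Delta>0$ and that the levels form groups, each of weight at least $W/C$ and score range at most $\epsilon\Delta$, where $\epsilon=\epsilon(C)$ is small enough. Then the best gain is at least $\epsilon W\Delta^2/\rho$. Every best split has a threshold at distance at least $\epsilon\Delta$ from all scores, and so cuts no group.*

*Proof.* Levels with weights $W_v$, scores $r_v$, total weight $W'$ and mean score $r'$ satisfy
$$
\sum_vW_vD(r_v,u)=\sum_vW_vD(r_v,r')+W'D(r',u).
$$
Maximizing (1) therefore amounts to assigning the levels to two centres $u<u'$ at least total cost. If $u=0$, the lower part consists of the zero scores. Otherwise
$$
D(r,u)-D(r,u')=(r-s)\log(u'/u),\qquad s=\frac{u'-u}{\log(u'/u)},
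$$
so the assignment is by the threshold $s$. A level with score $s$ could change sides for free, after which recentring would lower the cost. This proves (a).

On $[\rho/C,C\rho]$ we have $D(r,u)\asymp(r-u)^2/\rho$, which gives (b).

For (c), implied constants depend only on $C$. Some group mean is at distance at least $\Delta/4$ from the overall mean, and separating that group gains $\gtrsim W\Delta^2/\rho$. Hence a best split has $u'-u\asymp\Delta$, and so $s-u\asymp u'-s\asymp\Delta$.

Suppose that some score is within $\epsilon\Delta$ of $s$. Its whole group is then within $2\epsilon\Delta$ of $s$. Move the heavier part of this group to the other side. With the centres fixed, this costs $O(\epsilon W\Delta^2/\rho)$. The receiving side now has weight at least $W/(2C)$, and its mean has moved by $\gtrsim\Delta$. Recentring saves $\gtrsim W\Delta^2/\rho$, a contradiction for small $\epsilon$. ∎

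Let $\Pi$ be a Poisson process of unit rate.

**Lemma A.2.** *Replace finitely many times $\mu_s>0$ by $\mu'_s>0$. The probability of any event determined by $(\Pi(\mu_s))_s$ changes by at most $\sum_s|\mu_s-\mu'_s|$. If the event requires each $\Pi(\mu_s)$ to lie in a given interval, the change is at most*
$$
C\sum_s|\mu_s-\mu_s'|\big/\sqrt{\min(\mu_s,\mu_s')}.
$$

*Proof.* Use the same process for both sets of times. The first bound is the expected number of points between them. For the second, the probability that $\Pi$ jumps from a given integer $m$ between $\mu$ and $\mu'$ is $|\int_\mu^{\mu'}\Pr\{\Pi(v)=m\}\,dv|$. The integrand is $O(v^{-1/2})$, and each interval has two endpoints. ∎

## B Comparison with an Independent Model

Put $S_0=\mathcal X$ and $T_0=\mathcal Y$. An *itinerary* of length $t$ is a list of intervals $B_1,G_1,\dots,B_t,G_t$. Writing $d_s(x)=n(\{x\}\times T_s)$ and $e_s(y)=n(S_s\times\{y\})$, its $s$th *round* defines
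$$
T_s=\{y\in T_{s-1}:e_{s-1}(y)\in B_s\},\qquad S_s=\{x\in S_{s-1}:d_s(x)/d_0(x)\in G_s\}.
$$
We set $0/0=0$. Every node of a threshold tree has the form $S_t\times T_t$.

Give each observation the *colour* $\tau(Y)$, and let $E_j(S,T)$ count the observations of colour $j$ in $S\times T$. Define the realized retention rates
$$
q_{j,s}=\frac{E_j(S_{s-1},T_s)}{E_j(S_{s-1},T_{s-1})},\qquad p_{j,s}=\frac{E_j(S_s,T_s)}{E_j(S_{s-1},T_s)},
$$
and put
$$
Q_{j,t}=\prod_{s\le t}q_{j,s},\qquad \mu_{j,t}=\frac{E_j(S_0,T_0)}{M\hat\beta_j}\prod_{s\le t}p_{j,s},\qquad r_{i,t}=\sum_j\frac{\hat\beta_jF_{ij}Q_{j,t}}{w_i}.
$$
By construction,
$$
E_j(S_t,T_t)=M\hat\beta_jQ_{j,t}\mu_{j,t},\qquad E_j(S_{t-1},T_t)=M\hat\beta_jQ_{j,t}\mu_{j,t-1}. \tag{3}
$$
Treating these rates as constants, define the *Poisson model* probabilities
$$
P_{i,t}=\Pr\{\Pi(cr_{i,s})/\Pi(c)\in G_s\ \ \forall s\le t\},\qquad U_{j,t}=\Pr\{\Pi(\mu_{j,s-1})\in B_s\ \ \forall s\le t\}.
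$$
Let $P^*_{i,t}$ and $U^*_{j,t}$ be the same probabilities with $\Pi+1$ in place of $\Pi$.

**Lemma B.1.** *Fix $t_0$, and condition on labels whose class frequencies are bounded below. With probability $1-o(1)$, the following hold simultaneously for all itineraries of length $t\le t_0$.*

*(a) Every row has $|n(x)-c|\le C\sqrt{c\log K}$. Every $x\in S_{t-1}$ of class $i$ has $|d_t(x)-cr_{i,t}|\le C\sqrt{c\log K}$. Every $y\in T_t$ of class $j$ has $|e_t(y)-\mu_{j,t}|\le(\sqrt{\mu_{j,t}}+\log N)\log N$.*

*(b) $S_t$ has $K\hat\alpha_iP_{i,t}+\tilde O(\sqrt K)$ rows of class $i$, and $T_t$ has $M\hat\beta_jU_{j,t}+\tilde O(\sqrt M)$ columns of class $j$.*

*(c) If $Q_{j,t}>0$, then*
$$
\mu_{j,t}=\frac NM\Big(\sum_i\frac{\hat\alpha_iF_{ij}}{w_i}P^*_{i,t}+\tilde O\big(K^{-1/2}/Q_{j,t}\big)\Big). \tag{4}
$$
*If $\mu_{j,t-1}\ge1$, then*
$$
Q_{j,t}=U^*_{j,t}+\tilde O(M^{-1/2}). \tag{5}
$$

*Proof.* **Step 1: Revealing counts.** Fix an itinerary. View each observation as a pair of stubs, one at its row and one at its column. Given the colours, the rows and the columns of the observations of one colour are independent exchangeable sequences. So, given the number of stubs of each colour at each row and column, the stubs of each colour are matched uniformly.

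Each successive cell inherits this property. Indeed, $T_s$ is determined by counts already revealed. The row stubs of colour $j$ matched into $T_s$ form a uniform subset of size $E_j(S_{s-1},T_s)$. Given this subset, the matching inside $S_{s-1}\times T_s$ is uniform. The new row counts determine $S_s$, and the same argument applies with rows and columns exchanged. Call all the counts revealed in this way the *trajectory*.

**Step 2: Domination.** The *record* of a trajectory consists of the itinerary and the totals $E_j$ in its successive cells. Intervals matter only through integers, or fractions with denominator, at most $N$. Hence there are $N^{O(1)}$ records.

Each record defines an independent model. A row of class $i$ starts with independent Poisson numbers of stubs, with mean $c\hat\beta_jF_{ij}/w_i$ for colour $j$. Each such stub survives round $s$ independently with probability $q_{j,s}$. A column of class $j$ starts with a Poisson number of stubs with mean $\mu_{j,0}$, and each survives round $s$ independently with probability $p_{j,s}$.

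A uniform subset of $E'$ out of $E$ stubs is an independent thinning at rate $E'/E$, conditioned on its size. That size is a mode of the binomial law, so it has probability at least $1/(E+1)$. Similarly, the initial multinomial counts are Poisson counts conditioned on $\ell+1$ totals, each equal to its mean. Multiplying these bounds, every trajectory has probability at most $N^{O(1)}$ times its probability in the independent model of its own record.

**Step 3: Concentration.** In that model the histories of rows and columns are independent, with the laws of $(\Pi(cr_{i,s}))_s$ and $(\Pi(\mu_{j,s}))_s$. Whether a row or column is retained depends only on its own history. Thus (a) follows from Poisson tail bounds, and (b) from Hoeffding's inequality.

The totals in (3) are also sums of independent terms, over rows and over columns respectively. The identity $\mathbb E[Vg(V)]=\mathbb E[V]\,\mathbb E[g(V+1)]$ for Poisson $V$ gives their means as
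$$
N\hat\beta_jQ_{j,t}\sum_i\frac{\hat\alpha_iF_{ij}}{w_i}P^*_{i,t}\qquad\text{and}\qquad M\hat\beta_j\mu_{j,t-1}U^*_{j,t}.
$$
Truncate each stub count at twice its mean plus $\log^2N$. Hoeffding's inequality then bounds the deviations by $\tilde O(\sqrt K)$ and $\tilde O((1+\mu_{j,t-1})\sqrt M)$. Together with (3), this gives (c).

For large $C$, each failure probability is below any prescribed power of $1/N$. It therefore survives Step 2 and a union bound over records. ∎

## C Consistency Proofs

### C.1 The path of a random point

Fix $\delta>0$. We discard a bounded number of events, of total probability at most $\delta+o(1)$, and constants may depend on $\delta$. First we keep only labels with $|\hat\alpha-\alpha|+|\hat\beta-\beta|=O(h)$, and only data satisfying Lemma B.1.

Draw $(x^*,y^*)$ uniformly and follow its path. Each outcome split starts a new round, and the covariate splits that follow it are merged into $G_t$. We will see that the number of rounds is bounded in terms of $\ell$ and $\kappa$, which fixes $t_0$.

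Let $I$ and $J$ be the row and column classes present in the current cell. The cell is *flat* if $\sum_{j\in J}\beta_jF_{ij}$ is constant on $I$ and $\sum_{i\in I}\alpha_iF_{ij}$ is constant on $J$. It is *pure* if $F$ is constant on $I\times J$.

We show that the path consists of three kinds of move: *class splits*, *refinements* and *noise splits*. Let $m$ count the noise splits so far. Every move will preserve the following properties, which hold at the root.

- **(H1)** For $i\in I$, $P_{i,t}$ and $P^*_{i,t}$ are $\tilde\Theta(1)$, and each varies over $I$ by a factor $1+\tilde o(1)$. For $i\notin I$ they are negligible.
- **(H2)** For $j\in J$, $U_{j,t}$ and $Q_{j,t}$ equal $2^{-m}+o(1)$, and $Q_{j,t}$ varies over $J$ by $\tilde o(1)$. For $j\notin J$, $Q_{j,t}=0$.

By Lemma B.1, these imply that every class present has a share of the weight of its side that is bounded below, and that the cell holds $\tilde\Theta(N)$ observations. They also give, for a common $\lambda=\tilde\Theta(R)$,
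$$
\begin{aligned}
\text{score of a row of class }i&=2^{-m}\textstyle\sum_{j\in J}\beta_jF_{ij}+o(1),\\
\text{score of a column of class }j&=\lambda\big(\textstyle\sum_{i\in I}\alpha_iF_{ij}+\tilde o(1)\big),\\
|T|&=\big(2^{-m}\textstyle\sum_{j\in J}\beta_j+o(1)\big)M.
\end{aligned} \tag{6}
$$

### C.2 Class splits

A *class split* separates whole classes. Its threshold is at distance bounded below from all scores for rows, or at distance at least $M^\epsilon\sqrt R$ for columns. In the Poisson model, retained classes fail such a test, and removed classes pass it, with negligible probability. For rows this uses $c/\log K\to\infty$.

Class splits therefore preserve (H1) and (H2). For the classes present, we omit their tests from $P,P^*,U,U^*$ at negligible cost. They also leave $Q_j$ unchanged for retained column classes.

**Lemma C.1.** *In a cell that is not flat, the tree makes a class split.*

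*Proof.* At least one of the two sums defining flatness is nonconstant. On such a side, (6) and Lemma A.1(c) show that the best split is a class split. Its gain is of the order of the number of observations in the cell, which is far larger than $M$. On a side where the sum is constant, Lemma A.1(b) shows that every gain is of smaller order. ∎

### C.3 Refinements

Suppose that the path reaches a flat cell in a round $t\ge1$. A *refinement* is the ensuing sequence of covariate splits. It lasts until the best split is on the outcome or growth stops. We call the resulting cell *settled*. A flat root is already settled, since all its row scores are equal.

Let $s_1<s_2<\cdots$ be the rounds containing refinements, and put $s_0=0$. For the classes present at refinement $a$, let $\theta_{i,a}=r_{i,s_a}/r_{i,s_{a-1}}$. Let $\theta_a$ be this value for the smallest such class, and define
$$
\delta_a(i)=\log(\theta_{i,a}/\theta_a).
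$$
Flatness and (H2) give $\delta_a(i)=\tilde o(1)$. Each outcome split retains and removes shares that are bounded below, so $\theta_a$ is bounded away from $0$ and $1$. Let $b$ be the largest of the values $|\delta_a(i)|$ so far.

Write $\langle v,v'\rangle=\sum_i\alpha_iv_iv'_i$, and put
$$
A^0_i=\log\frac{\hat\alpha_i}{\alpha_iw_i},\qquad A_i=A_i^0+\log P^*_{i,t},\qquad \Sigma(v)=|\langle v,A^0\rangle|+\sum_a|\langle v,\delta_a\rangle|.
$$

**Lemma C.2.** *Fix a finite set $\mathcal V$ of vectors with $\langle v,1\rangle=0$. Outside an event of arbitrarily small probability, each refinement preserves (H1), keeps every class, and keeps only an $o(1)$ share of the rows. In the settled cell, $A$ varies over $I$ by $\tilde O(h+b)$. Moreover, for a constant $\epsilon>0$ and every $v\in\mathcal V$ supported on $I$,*
$$
|\langle v,A\rangle|\ge\epsilon\,\Sigma(v)-\tilde O(b^2+h^2). \tag{7}
$$

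*Proof.* We use induction on $a$. We also prove that nearly all rows in the settled cell share one score $\rho_a$, with $\rho_0=1$. Precisely, in the Poisson model of any class present,
$$
\Pr\{\text{the tests through round }s_a\text{ are passed, but }d_{s_a}/d_0\ne\rho_a\}=\tilde o(1). \tag{8}
$$

**Step 1: The score of $x^*$.** In the Poisson model, $d_{s_a}$ given the earlier counts is binomial with parameters $d_{s_{a-1}}$ and $\theta_{i,a}$. Conditionally on passing the earlier tests, $d_0=(1+o(1))c$ and $d_{s_{a-1}}/d_0=\rho_{a-1}$ with probability $1-\tilde o(1)$. Hence
$$
\sqrt c\,(d_{s_a}/d_0-\theta_a\rho_{a-1})
$$
is asymptotically centred normal, with variance bounded away from $0$ and $\infty$. Lemma B.1(b), applied to all intervals in the current round, gives the same law over the rows of the cell. Given the data and the cell, $x^*$ is uniform among those rows.

Let $\rho_a$ be the score of $x^*$, and put $z_a=\sqrt c(\rho_a-\theta_a\rho_{a-1})$. Discard the event $|z_a|>C$. There are only $O(c^2)$ distinct scores, so we may also assume that at least a $c^{-3}$ share of the rows have score $\rho_a$. By the normal limit, this share is $o(1)$.

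**Step 2: The end of the refinement.** Every intermediate cell contains all the rows with score $\rho_a$. Thus $P_{i,t}=\tilde\Theta(1)$ for some class. The same holds for $P^*_{i,t}$, which is obtained by weighting with $d_t/(cr_{i,t})$. At the refinement rounds, the rates of the classes differ by $\tilde o(1)$. The first bound in Lemma A.2 therefore gives (H1).

By flatness, (6) and Lemma A.1(b), every outcome split of an intermediate cell has gain $\tilde o(N)$. Also $\kappa M=\tilde o(N)$.

Suppose that $K'$ of the remaining rows have a score other than $\rho_a$. At least half of them lie on one side of $\rho_a$; split those off. Distinct scores differ by at least $(2c)^{-2}$, and $D(r,u)\ge(r-u)^2/2$ on $[0,1]$. This split therefore has gain at least $\tilde\Theta(1)\min(K',K)$.

So the refinement ends only when $K'=\tilde o(K)$. Lemma B.1(b) now gives (8). In particular, $\rho_a$ is the majority score of the settled cell, and is determined by the path.

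**Step 3: Expansion.** Let $\Psi(u_1,\dots,u_a)$ be the probability that the counts, each increased by one, pass the refinement tests when the binomial rates are $\theta_{a'}e^{u_{a'}}$. Up to a negligible error,
$$
P^*_{i,t}=\Psi(\delta_1(i),\dots,\delta_a(i)).
$$
We have $\Psi(0)=\tilde\Theta(1)$, and the first and second derivatives of $\Psi$ near zero are $O(c^2)$.

Differentiating the binomial probabilities shows that $\partial_{a'}\log\Psi(0)$ is the conditional mean, given that the tests are passed, of
$$
\frac{d_{s_{a'}}-\theta_{a'}d_{s_{a'-1}}}{1-\theta_{a'}}-1,
$$
where $d$ now denotes the increased counts. Statement (8) persists under this law, by Lemma A.2 and the weighting in Step 2. The conditional mean is therefore $\sqrt c\,(z_{a'}+o(1))/(1-\theta_{a'})$. Taylor's theorem gives
$$
A_i=\text{const}+A^0_i+\sum_{a'\le a}\frac{\sqrt c\,(z_{a'}+o(1))}{1-\theta_{a'}}\,\delta_{a'}(i)+\tilde O(b^2+h^2), \tag{9}
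$$
where the $o(1)$ terms do not depend on $i$. This bounds the variation of $A$.

**Step 4: No cancellation.** Put
$$
V_a=\langle v,A^0\rangle+\sum_{a'\le a}z_{a'}Y_{a'},\qquad Y_{a'}=\frac{\sqrt c\,\langle v,\delta_{a'}\rangle}{1-\theta_{a'}}.
$$
Both $V_{a-1}$ and $Y_a$ are determined by the data and the path before refinement $a$. By the normal limit of $z_a$, the conditional probability that
$$
|V_a|<\epsilon(|V_{a-1}|+|Y_a|)
$$
is arbitrarily small for small $\epsilon$, uniformly in $V_{a-1}$ and $Y_a$. Discard this event for each $v\in\mathcal V$. Inductively, $|V_a|$ is at least a constant times $|V_0|+\sum_{a'}|Y_{a'}|$. This dominates the $o(1)$ terms in (9), and (7) follows. ∎

### C.4 Noise splits

In a settled cell, put $\omega=R^{-1/2}\max_{j,j'\in J}|\mu_{j,t}-\mu_{j',t}|$. A *noise split* is an outcome split made when $\omega=\tilde o(1)$. Let $\omega'$ be the largest value of $\omega$ at earlier noise splits, or zero if there were none.

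**Lemma C.3.** *If $\omega=\tilde o(1)$, the best outcome split has gain $(1/\pi+o(1))|T|$. If it is made, (H2) holds with $m+1$ in place of $m$. Moreover, for some $\xi_0=\tilde\Theta(R^{-1/2})$ and all $j\in J$,*
$$
\log Q_{j,t+1}=\mathrm{const}+\xi_0\,\mu_{j,t}+\tilde O(\omega^2+\omega'+M^{-1/2}). \tag{10}
$$

*Proof.* **Step 1: The split.** Let $\mu$ be the current mean of one class, and $\mu'$ its mean at the previous noise split, if any. A refinement has intervened, so $\mu/\mu'\to0$ by (4) and Lemma C.2.

Given the earlier counts, $\Pi(\mu)$ is binomial with parameters $\Pi(\mu')$ and $\mu/\mu'$. Hence $Z=(\Pi(\mu)-\mu)/\sqrt\mu$ is asymptotically standard normal and independent of the earlier tests. Those tests are passed with probability $2^{-m}+o(1)$.

By Lemma B.1, the standardized scores $(e_t(y)-\mu)/\sqrt\mu$ are $O(\log N)$. Their empirical distribution function is within $\tilde O(M^{-1/2})$ of that of the Poisson model. They therefore have bounded fourth moment and a standard normal limit.

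Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Expanding (1), the gain at standardized threshold $z$, divided by $|T|$, converges uniformly to
$$
\frac{\phi(z)^2}{2\Phi(z)(1-\Phi(z))}.
$$
The fourth moment controls large $|z|$, by Cauchy–Schwarz. Comparing a square with its circumscribed disc gives $(2\Phi(z)-1)^2<1-e^{-z^2}$ for $z\ne0$. So the limit has the unique maximum $1/\pi$ at $z=0$. The chosen threshold is thus $o(1)$, and $U_{j,t+1}$ and $U^*_{j,t+1}$ equal $2^{-m-1}+o(1)$.

**Step 2: Its effect on the classes.** Regard $U^*_{j,t+1}$ as a function of the means at the noise splits. By Lemma A.2, replacing the earlier means by those of the reference class changes it by $\tilde O(\omega')$.

To differentiate in $\mu$, use the independent Poisson variables $\Pi(\mu)$ and $\Pi(\mu')-\Pi(\mu)$. The first contributes
$$
\mu^{-1/2}\,\mathbb E[Z\,\mathbf 1\{\text{all tests passed}\}]=\mu^{-1/2}\big(\pm2^{-m}\phi(0)+o(1)\big).
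$$
The second, if present, contributes $O((\mu'-\mu)^{-1/2})=o(\mu^{-1/2})$. Differentiating the Poisson probabilities again bounds the second derivative by $O(1/\mu)$. Taylor's theorem and (5) give (10), and hence the rest of (H2). ∎

### C.5 Proof of Theorem 3.1

By Lemma C.1, the path makes class splits until it first reaches a flat cell, with classes $(I_0,J_0)$. Suppose for now that this cell is not pure.

**Step 1: Test vectors.** On $I_0\times J_0$, let $H_{ij}=F_{ij}-\bar F$, where $\bar F$ is the common weighted row and column average. Define
$$
(Hu)_i=\sum_{j\in J_0}\beta_jH_{ij}u_j,\qquad (H^*v)_j=\sum_{i\in I_0}\alpha_iH_{ij}v_i,\qquad\Gamma=HH^*.
$$
These operators annihilate constants, and $\Gamma$ is self-adjoint. Put $g=\sum_{j\in J_0}\beta_jF_{ij}$, which does not depend on $i\in I_0$.

Let $\mathcal V_0$ consist of the nonzero vectors
$$
v_i=(F_{ij}-F_{ij'})\mathbf 1\{i\in I\},\qquad I\subseteq I_0,\quad j,j'\in J_0,
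$$
that satisfy $\langle v,1\rangle=0$. For such a vector,
$$
(H^*v)_j-(H^*v)_{j'}=\langle v,v\rangle>0.
$$
Hence $\Gamma v\neq0$. By self-adjointness, $\Gamma^qv$ and $H^*\Gamma^qv$ are nonzero for every $q\ge0$, and they have weighted mean zero. We apply Lemma C.2 to all the vectors $\Gamma^qv$ with $q\le L$, over the finitely many possible pairs $(I_0,J_0)$.

Let $m_0=0$ under (R) and $m_0=1$ under (E). For $m\ge m_0$ we have $K^{-1/2}=\tilde o(h_m)$ and $M^{-1/2}=\tilde o(h_{m+1})$.

We claim that, for $m_0\le m\le L$, the path reaches a settled cell with classes $(I_0,J_0)$ after $m$ noise splits, where
$$
\begin{gathered}
b,\ \ \omega',\ \text{ and the variation of }\log Q_{j,t}\text{ over }J\text{ are }\tilde O(h_m),\\
\Sigma(\Gamma^qv)\ge\tilde\Theta(h_m)\quad\text{for }v\in\mathcal V_0\text{ and }0\le q\le L-m.
\end{gathered} \tag{11}
$$
Given (11), Lemma C.2 and (2) show that $A$ varies by $\tilde O(h_m)$ and that $\langle\Gamma^qv,A\rangle=\tilde\Theta(h_m)$.

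Whenever $A$ varies by $\tilde O(h_m)$ in a flat cell, expanding (4) gives
$$
\mu_{j,t}-\mu_{j',t}=\lambda\Big(\sum_{i\in I}\alpha_i(F_{ij}-F_{ij'})A_i+\tilde o(h_m)\Big),\qquad\lambda=\tilde\Theta(R). \tag{12}
$$

**Step 2: The base case under (R).** So far $Q_j=1$ on $J_0$, and the upper bounds in (11) are immediate. If the root is flat, read $\delta_1$ as zero. In either case
$$
A^0_i-\delta_1(i)=\text{const}+\log(\hat\alpha_i/\alpha_i)-\log\sum_{j\in J_0}\hat\beta_jF_{ij}.
$$
For each test vector $v$, therefore,
$$
\langle v,A^0-\delta_1\rangle=\sum_iv_i(\hat\alpha_i-\alpha_i)-\frac1g\sum_{j\in J_0}(H^*v)_j(\hat\beta_j-\beta_j)+O(h^2).
$$
The two sums are independent and asymptotically normal. Their variances are positive constants times $1/K_0$ and $1/M$. After discarding an event of small probability, $\Sigma(v)\ge\epsilon h$ for all the finitely many test vectors.

**Step 3: The base case under (E).** The root is flat, and (4) gives $\omega=\tilde O(h_1)$, where $h_1=M^{-1/2}$. By Lemma C.3, the tree makes a noise split.

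The root counts $e_0(y)$ are exchangeable. Given their multiset, the classes are therefore assigned to them uniformly at random. In either child $T_1$, the class sizes $M_j$ are multivariate hypergeometric, with $|T_1|=(1/2+o(1))M$.

Let $\bar e$ be the mean count in $T_1$. Hoeffding's inequality for sampling without replacement gives $E_j(S_0,T_1)=M_j\bar e+\tilde O(\sqrt{MR})$. Also $E_j(S_0,T_0)=N\beta_j+\tilde O(\sqrt N)$. Hence
$$
\log Q_{j,1}=\text{const}+\log(M_j/\beta_j)+\tilde o(h_1),
$$
which varies over $j$ by $\tilde O(h_1)$. It follows that
$$
\langle v,\delta_1\rangle=\frac1g\sum_j(H^*v)_j\Big(\frac{M_j}{|T_1|}-\beta_j\Big)+\tilde o(h_1).
$$
The hypergeometric central limit theorem gives (11) for $m=1$, outside an event of small probability.

**Step 4: Amplification.** Suppose that (11) holds with $m<L$. By (12) and (2), $\omega=\tilde O(h_{m+1})=\tilde o(1)$. By Lemma C.3 and (6), the best outcome gain is at least
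$$
(1-o(1))\,2^{1-L}M\min_j\beta_j/\pi>\kappa M.
$$
The tree therefore makes a noise split. Equations (10) and (12) give
$$
\log Q_{j,t+1}=\text{const}+\xi\,(H^*A)_j+\tilde o(h_{m+1}),\qquad\xi=\tilde\Theta(\sqrt R).
$$
The new cell has the same classes, so it is flat and a refinement follows. Insert the last display into the definition of $r_{i,t+1}$, and note that $\log r_{i,t}$ varies by $\tilde O(h_m)$. The new vector $\delta_a$ satisfies
$$
\delta_a=\text{const}+\frac\xi g\,\Gamma A+\tilde o(h_{m+1}).
$$
For $v\in\mathcal V_0$ and $q\le L-m-1$, it follows that
$$
\langle\Gamma^qv,\delta_a\rangle=\frac\xi g\langle\Gamma^{q+1}v,A\rangle+\tilde o(h_{m+1})=\tilde\Theta(h_{m+1}).
$$
This proves (11) for $m+1$.

**Step 5: Separation.** Now $m=L$. We show that only class splits and refinements occur until the cell is pure.

These moves leave $Q_j$ unchanged on the retained classes. At each later refinement, flatness therefore keeps $b=\tilde O(h_L)$. Also $\Sigma(v)$ can only increase. In a cell that is not flat, Lemma C.1 applies.

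Consider a settled cell $(I,J)$ that is not pure. Two of its columns $j,j'$ of $F$ must differ on $I$, since otherwise flatness would force purity. The corresponding vector $v$ lies in $\mathcal V_0$. By (7), (11) and (12),
$$
|\mu_{j,t}-\mu_{j',t}|=\tilde\Theta(Rh_L)=\tilde\Theta(\sqrt R\,h_{L+1}).
$$
The scores within each class have range $\tilde O(\sqrt R)$. By (2) and Lemma A.1(c), the best outcome split is a class split, with gain at least $M\,\tilde\Theta(h_{L+1}^2)\gg M$. The tree makes it.

At most $\ell-1$ class splits can act on the outcome. The path therefore reaches a pure cell after at most $L+\ell-1$ outcome splits.

**Step 6: Stopping.** This step also covers the case where $(I_0,J_0)$ is pure. In a settled pure cell, (4) gives $\omega=\tilde O(M^{-1/2})$. By Lemma C.3, either growth stops or the tree makes a noise split, followed by a refinement.

A noise split halves $|T|$ and requires $|T|\ge(\pi-o(1))\kappa M$. Growth therefore stops after a number of rounds bounded in terms of $\ell$ and $\kappa$. In the final leaf, (6) shows that $M\hat f$ equals the constant value of $F$, up to $o(1)$. Since $\delta$ was arbitrary,
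$$
M\hat f(y^*\mid x^*)-Mf(y^*\mid x^*)\to0\quad\text{in probability}.
$$

**Step 7: The error.** As $Mf$ is bounded, $\int(f-\hat f)_+\,d\nu\to0$ in probability. Since $n(x)=(1+o(1))c$ uniformly,
$$
\int\hat f\,d\nu=(1+o(1))\sum_{\text{leaves}}\frac{n(S\times T)}N=1+o(1).
$$
Hence $\|\hat f-f\|_{L^1(\nu)}\to0$ in probability. Finally, for each $x$,
$$
\sum_y|\bar f-\hat f|=\Big|1-\sum_y\hat f\Big|\le\sum_y|\hat f-f|,
$$
so normalization at most doubles the error. ∎

## D Proof of Theorem 4.1

Work on the event of Lemma B.1, with $|\hat\alpha-\alpha|+|\hat\beta-\beta|=\tilde O(h)$. No covariate threshold splits the root, and the scores of a side do not change during a run on that side. Every leaf is therefore $S_t\times T_t$ for an itinerary of length $t\le L$. Consider one that holds at least $NM^{-\epsilon}$ observations.

**Step 1: The classes stay close.** By (3), some colour $j$ has $Q_{j,s}\ge M^{-\epsilon}/C$ and $\mu_{j,s}\ge(N/M)M^{-\epsilon}/C$ for all $s\le t$. Let $u_s$ be the variation over $j$ of $Q_{j,s}$, and $v_s$ that of $(M/N)\mu_{j,s}$. We claim that
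$$
u_s+v_s\le h_sM^{C_s\epsilon},
$$
with constants $C_s$ independent of $\epsilon$. For small $\epsilon$, (2) makes these bounds $o(M^{-\epsilon})$. As the induction proceeds, the lower bounds above therefore extend to all colours, after enlarging $C$.

At the root, $u_0=0$, and (4) with centring gives $v_0=\tilde O(h)$. Equation (5) and the second bound in Lemma A.2 give
$$
u_s=\tilde O\Big(M^{\epsilon/2}\sqrt R\max_{s'<s}v_{s'}+M^{-1/2}\Big).
$$
Each $r_{i,s}$ is a weighted average of the $Q_{j,s}$, so it varies over $i$ by at most $u_s$. By the first bound in Lemma A.2, $P_{i,s}$ and $P^*_{i,s}$ vary by $\tilde O(\max_{s'\le s}u_{s'})$. Equation (4) and centring then give
$$
v_s=\tilde O\Big(\max_{s'\le s}u_{s'}+h+M^\epsilon K^{-1/2}\Big).
$$
Since $M^{-1/2}\le h_1$ and $K^{-1/2}\le h$, the claim follows. The same estimates show that $P_{i,t}$ and $U_{j,t}$ vary over classes by $o(M^{-\epsilon})$.

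**Step 2: The error.** Rows have $O(c)$ observations and columns have $O(N/M)$. Thus $|S_t|/K$ and $|T_t|/M$ are at least $M^{-\epsilon}/C$. By Lemma B.1(b) and Step 1, the leaf has class proportions $\alpha+o(1)$ and $\beta+o(1)$, uniformly over all such leaves.

Let $\chi_{ij}=\operatorname{sign}(F_{ij}-1)$, viewed as a function of $(x,y)$ through the labels. Each leaf has $\hat f\,d\nu$-mass $(1+o(1))\,n(S\times T)/N$, and $\hat f$ is constant on it. Hence
$$
\int\chi\hat f\,d\nu\le\sum_{i,j}\alpha_i\beta_j\chi_{ij}+2\varphi+o(1),\qquad\int\chi f\,d\nu=\sum_{i,j}\alpha_i\beta_jF_{ij}\chi_{ij}+o(1).
$$
Subtracting and using $|\chi|\le1$ proves the theorem. ∎
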